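# Minimax rates for empirical regression with preliminary control variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far conditionally centered control variates can improve the estimation of an $s$-Hölder regression function from $N$ independent simulations, when the design density on $[0,1]^d$ is bounded above and below. For any family of controls with polynomial entropy and an envelope in $L_q$, $q\ge2$, a two-stage estimator has squared risk at most of order $(\sigma^2/N)^{2s/(2s+d)}+N^{-2\theta}$, up to logarithms at two critical entropy exponents. Here $\sigma^2$ is the least mean conditional variance attainable in the family, and $\theta>s/(2s+d)$ is explicit and has three regimes. For finitely many controls with Hölder coefficients, a minimax lower bound matches this rate. If these controls are also non-degenerate, a single regime remains, and its exponent is optimal when $d\ge2$.

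**Keywords.** Empirical regression, variance reduction, minimax rates, rare events.

**2020 Mathematics Subject Classification.** 62G08, 62C20, 65C05.

## 1 Introduction

Regression Monte-Carlo algorithms for optimal stopping, backward SDEs and stochastic control compute $m(x)=\mathbb E(H|X=x)$ from $N$ simulations. If $m$ has smoothness $s$ in dimension $d$ and nothing else is known, the best root mean square error is of order $N^{-s/(2s+d)}$ [18]. A simulation model usually offers more. Some other regression functions are explicit, so one can write down variables whose conditional mean given $X$ is zero.

Ben Zineb and Gobet [2] call these variables preliminary control variates (PCVs). They subtract from $H$ a fitted combination of $K$ bounded PCVs and then regress. This lowers the constant in the estimation error, at the price of a remainder of order $K\log N/N$ in the squared error. They recommend using few PCVs, and leave open their adaptive selection and the case of unbounded PCVs.

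We address the underlying question: what is the best accuracy that this information allows? We work with a Hölder regression function and a design density bounded above and below. The control is selected from a family that may be infinite-dimensional, nonlinear and unbounded. We find that PCVs can improve the exponent of convergence, and not only the constant. For finitely many PCVs whose coefficients are Hölder functions of $X$, we identify the minimax rate at every residual noise level $\sigma\in[0,1]$, up to logarithms at two critical values of the smoothness of the coefficients. Two of its three regimes are caused by rare values of the controls.

For a single integral, faster rates from learned control variates go back to Bakhvalov [1]; see [14, 16, 17] for recent forms. The analysis of Blanchet, Chen, Lu and Ying [4] is close in spirit to ours, since rare events limit the gain there and truncation is the remedy. For conditional expectations, the regress-later method [10] and its refinement by Bender and Schweizer [3] can converge very fast. The upper bounds of [3] use a chosen design and the Gaussian law of an Euler step. In statistics, Efromovich [7] uses auxiliary variables to obtain sharp constants at the standard rate, and DeVore et al. [5] give rates that are sharp in the noise level, without controls. The closest lower bounds concern treatment effects with a rough baseline and unknown assignment probabilities [8, 12]. To our knowledge, the minimax rates for regression with conditionally centered controls were not known.

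Section 2 gives the method and the results, and Section 3 the proofs. Section 4 evaluates the rates on examples. Three standard lemmas are proved in the Appendix.

## 2 Statement of the problem and main results

### 2.1 Setting

Let $(X,Z)$ have law $\mu$, with $X\in[0,1]^d$, and let $H$ be a square integrable function of $(X,Z)$. We estimate
$$m(x)=\mathbb E[H|X=x]$$
from i.i.d. copies of $(X,Z)$, and measure the error in the norm $\|\cdot\|$ of $L_2(\mu)$.

The Hölder ball $\mathcal H^s(L)$ consists of the functions on $[0,1]^d$ whose derivatives of order $<s$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

The extra information is a known family $\mathcal G$ of functions with
$$\mathbb E[g(X,Z)|X]=0,\qquad g\in\mathcal G.$$
As in [2], we measure its quality by
$$\sigma_{\mathcal G}^2:=\inf_{g\in\mathcal G}\mathbb E\big[\mathbb V\mathrm{ar}(H-g(X,Z)|X)\big].$$

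### 2.2 Standard regression rates

For $m\in\mathcal H^s(L)$ and a noise of variance $\Sigma^2$, the benchmark squared risk is
$$(\Sigma^2/N)^{2s/(2s+d)}+N^{-2s/d};\tag{1}$$
see [18], and [5] for the dependence on $\Sigma$ with Gaussian noise on a grid.

- The first term is due to the noise. PCVs aim to replace $\Sigma$ by $\sigma_{\mathcal G}$.
- The second term remains for noise-free data.

When $\sigma_{\mathcal G}$ is small, the cost of learning the best control matters. We show that it changes the second term of (1).

### 2.3 PCV multilevel regression method

#### Heuristics

Suppose that $\sigma_{\mathcal G}=0$ and that $\mathcal G$ has entropy $\epsilon^{-d/r}$ at scale $\epsilon$. A pilot sample typically recovers the best control with error $N^{-r/d}$. On a fresh sample this error is a centered noise, so (1) suggests the squared risk $(N^{-1-2r/d})^{2s/(2s+d)}$.

This guess can be too optimistic. The fitted control may be very wrong on an event that the pilot sample has missed. By centering, such rare large errors are balanced by a small offset on typical simulations, and the offset looks like a bump in $m$. Depending on $r$, the worst case has many bumps or a single one. The second stage therefore truncates, at each scale, whatever is too large to come from $m$.

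#### Examples of families

Let $P=P(X,Z)\in\mathbb R^K$ satisfy $\mathbb E[P|X]=0$, and put $|P|=\max_k|P_k|$.

a) *Constant coefficients*, as in [2]: $\mathcal G=\{\alpha^\top P:\alpha\in[-L,L]^K\}$.

b) *Local coefficients.* The best combination of the $P_k$ generally depends on $x$, and $\alpha(X)^\top P$ is still conditionally centered. We set
$$\mathcal G^r_{\rm loc}:=\{\alpha(X)^\top P:\ \alpha\in\mathcal H^r(L)^K\}.$$

c) *Controls from Itô's formula*, indexed by a ball of test functions; see Section 4.2.

#### Notations and algorithm description

Write $T_b(y)=\max(-b,\min(y,b))$. Put $h_j=2^{-j}$ and $n_j=Nh_j^d$, and let $J$ be the largest $j$ with $n_j\ge1$. We use two independent samples of size $N\ge2$.

STEP 1. *Variance reduction.* On the first sample, compute a measurable minimizer
$$(\hat f,\hat g)\in\operatorname*{argmin}_{f\in\mathcal H^s(L),\ g\in\mathcal G}\ \sum_{i=1}^N|H_i-f(X_i)-g(X_i,Z_i)|^2.$$

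STEP 2. *Truncated multilevel regression.* On the second sample, form the responses $H_i-\hat g(X_i,Z_i)$. For $0\le j\le J$, let $\hat m_j$ be their least squares fit by a polynomial of degree $<s$ on each dyadic cube of side $h_j$, with minimal coefficient norm in case of ties. With $\hat m_{-1}=0$, return
$$\tilde m_N:=\sum_{j=0}^J T_{b_j}(\hat m_j-\hat m_{j-1}),\qquad b_j=Bh_j^s.$$

Here $B$ is any constant larger than a threshold $B_0(d,s,\kappa,L)$ given in the proof, with $\kappa$ as in (H0) below. The method uses neither $\sigma_{\mathcal G}$ nor the tails of the controls.

#### Hypotheses

Throughout, $0<r\le s$, $q\in[2,\infty]$, $L>0$ and $\kappa,A\ge1$.

**(H0)** $X$ has a density on $[0,1]^d$ with values in $[1/\kappa,\kappa]$, and $m\in\mathcal H^s(L)$.

**(H1)** There is a function $F\ge1$ with $\|F\|_{L_q(\mu)}\le A$ and $|g|\le F$ for all $g\in\mathcal G$. For the norm $\|g\|_F=\sup|g|/F$, the set $\mathcal G$ is compact and is covered by at most $\exp(A\epsilon^{-d/r})$ balls of radius $\epsilon$, for all $0<\epsilon\le1$.

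**(H2)** $\mathcal G=\mathcal G^r_{\rm loc}$, and almost surely $\mathbb E[|P|^4|X]\le\kappa$ and $\mathbb E[PP^\top|X]\succeq I/\kappa$.

If $\|P\|_{L_q}\le1$, then $\mathcal G^r_{\rm loc}$ satisfies (H1) with $F=(1+KL)\max(1,|P|)$ and $A$ depending only on $d,r,K,L$, by (5) below. Family a) satisfies (H1) with $r=s$. No lower bound on the covariance of $P$ is needed for this. Hypothesis (H2) covers Gaussian increments and their Hermite polynomials.

#### Main theorems

Put $\beta=1-1/q$ and
$$\theta_1=\frac{s(d+2r)}{d(2s+d)},\qquad \theta_2=\frac{\beta s}{s-r+\beta d},\qquad \theta_3=\frac{\beta(2s+d)}{2(s+d)},\qquad\theta=\min(\theta_1,\theta_2,\theta_3).$$
Define also
$$r_1=\beta d-\frac d2,\qquad r_2=\beta d-\frac{sd}{2s+d}.$$
Direct comparison gives $\theta=\theta_1$ for $r\le r_1$, $\theta=\theta_2$ for $r_1\le r\le r_2$, and $\theta=\theta_3$ for $r\ge r_2$. In all cases
$$\frac s{2s+d}<\theta\le\theta_1\le\frac sd.$$
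The constants $c,C>0$ depend only on $d,s,r,q,K,L,\kappa,A,B$.

**Theorem 2.1.** *Assume (H0) and (H1). If $r\notin\{r_1,r_2\}$, then*
$$\mathbb E\|\tilde m_N-m\|^2\le C\Big[\Big(\frac{\sigma_{\mathcal G}^2}N\Big)^{\frac{2s}{2s+d}}+N^{-2\theta}\Big].\tag{2}$$
*If $r\in\{r_1,r_2\}$, the same holds with $N^{-2\theta}\log^2N$ as the second term.*

The first term is the one we would get if the best control were given. If $\sigma_{\mathcal G}>0$ is fixed, it eventually dominates, and the gain is a constant factor. If $\sigma_{\mathcal G}$ is small or zero, the exponent improves.

The next result shows that no estimator does better. Let $\mathcal M_q(\sigma)$ be the set of laws of $(X,P,H)$ that satisfy (H0), $\mathbb E[P|X]=0$, $\|P\|_{L_q}\le1$ and $\sigma_{\mathcal G}\le\sigma$ for $\mathcal G=\mathcal G^r_{\rm loc}$.

**Theorem 2.2.** *For all $d,K\ge1$, $\sigma\in[0,1]$ and $N\ge2$,*
$$\inf_{\hat m}\sup_{\mathcal M_q(\sigma)}\mathbb E\|\hat m-m\|^2\ge c\Big[\Big(\frac{\sigma^2}N\Big)^{\frac{2s}{2s+d}}+N^{-2\theta}\Big],\tag{3}$$
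*where $\hat m$ ranges over all estimators based on $N$ copies of $(X,P,H)$. This remains true if the estimator is given the law of $(X,P)$.*

So, in the worst case, the full law of the controls is worth no more than their conditional mean.

The proof also covers the constant coefficients of [2]. For them the minimax rate is (3) with $\theta=\min(s/d,\theta_3)$, up to logarithms if $s\in\{r_1,r_2\}$. With bounded PCVs and $s>d/2$, the remainder under (H0) is then $o(1/N)$.

For non-degenerate controls, the two regimes due to rare events disappear.

**Theorem 2.3.** (i) *Under (H0) and (H2), for all $d$ and all $r\le s$,*
$$\mathbb E\|\tilde m_N-m\|^2\le C\Big[\Big(\frac{\sigma_{\mathcal G}^2}N\Big)^{\frac{2s}{2s+d}}+N^{-2\theta_1}\Big].\tag{4}$$
(ii) *Consider the laws satisfying (H0), (H2) and $\sigma_{\mathcal G}\le\sigma$, where $\sigma\in[0,1]$. If $d\ge3$, or $r<d/2$, or $r=s$, their minimax risk is at least $c[(\sigma^2/N)^{2s/(2s+d)}+N^{-2\theta_1}]$. If $d=2$, this holds for every $r\le s$ with the second term divided by $(\log N)^{rs/(s+1)}$.*

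The case $d=1$, $1/2\le r<s$ of (ii) is left open.

## 3 Proofs

We first fix some notation.

i) On a cube of side $h$, a function of $\mathcal H^s(L)$ is within $Ch^s$ of its Taylor polynomial of degree $<s$. Also $\mathcal H^s(L)\subset\mathcal H^r(CL)$. The ball $\mathcal H^s(L)$ is compact for the sup norm, and by [13] its covering numbers satisfy
$$\log\mathcal N(\epsilon,\mathcal H^s(L),\|\cdot\|_\infty)\le C\epsilon^{-d/s},\qquad 0<\epsilon\le1.\tag{5}$$

ii) For $\tau>0$, put $\Lambda_\tau(y)=\min(y^2,\tau|y|)$. For $\lambda\ge1$ and $1\le\gamma\le2$,
$$\Lambda_\tau(y+y')\le2\Lambda_\tau(y)+2\Lambda_\tau(y'),\qquad\Lambda_\tau(\lambda y)\le\lambda^2\Lambda_\tau(y),\qquad\Lambda_\tau(y)\le\tau^{2-\gamma}|y|^\gamma.$$
Huber's convex function, equal to $y^2$ for $|y|\le\tau$ and to $2\tau|y|-\tau^2$ elsewhere, lies between $\Lambda_\tau$ and $2\Lambda_\tau$. So $\Lambda_\tau$ satisfies Jensen's inequality up to a factor 2.

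iii) Let $g^*\in\mathcal G$ attain $\sigma_{\mathcal G}$; it exists by compactness. Put
$$\varepsilon=H-m-g^*,\qquad u=(\hat f-m)+(\hat g-g^*),\qquad\zeta=H-m-\hat g.$$
The functions $u$ and $\zeta$ depend on the first sample, and their expectations include that sample. Let $\mu_N$ be its empirical measure. STEP 1 gives $\|\varepsilon-u\|_{L_2(\mu_N)}\le\|\varepsilon\|_{L_2(\mu_N)}$, hence
$$\mathbb E\|u\|^2_{L_2(\mu_N)}\le4\sigma_{\mathcal G}^2.\tag{6}$$
Given the first sample, $\mathbb E[\zeta|X]=0$ and $\zeta=\varepsilon-u+\mathbb E[u|X]$. By ii),
$$\mathbb E\Lambda_\tau(\zeta)\le2\sigma_{\mathcal G}^2+12\,\mathbb E\Lambda_\tau(u).\tag{7}$$

iv) For a dyadic cube $Q$, the vector $\Phi_Q(x)$ lists the monomials of degree $<s$ in the coordinates that map $Q$ onto $[0,1]^d$.

v) Summing two geometric series gives, for $v\ge0$ and $a>0$,
$$\sum_{j=0}^J\min\Big\{h_j^s,\frac v{\sqrt{n_j}}\Big\}\le C\Big(\frac{v^2}N\Big)^{\frac s{2s+d}}.\tag{8}$$
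Since the $n_j$ form a geometric sequence bounded below by 1, we also have
$$\sum_{j=0}^Jh_j^ae^{-cn_j}\le C_aN^{-a/d}.\tag{9}$$

### 3.1 Proof of Theorem 2.1

**Step 1: Bound for the second stage.** Put $\tau_j=n_jh_j^s$. Using only (H0), we show that
$$\big(\mathbb E\|\tilde m_N-m\|^2\big)^{1/2}\le CN^{-s/d}+C\sum_{j=0}^J\min\Big\{h_j^s,\Big(\frac{\mathbb E\Lambda_{\tau_j}(\zeta)}{n_j}\Big)^{1/2}\Big\}.\tag{10}$$

Apply Lemma A.1 to the second sample, with $V=1$. On a regular cube $Q$ of level $j$,
$$\hat m_j(x)=\sum_{i:X_i\in Q}w_i(x)\big(m(X_i)+\zeta_i\big).$$
The weights depend only on the design and reproduce polynomials of degree $<s$. They satisfy $|w_i|\le C/n_j$ and $\sum_i|w_i|\le C$.

Let $\bar m_j(x)=\sum_iw_i(x)m(X_i)$ on regular cubes, $\bar m_j=m$ on the other cubes, and $\bar m_{-1}=0$. Taylor's formula gives $|\bar m_j-m|\le B_1h_j^s$ for $j\ge0$, with $B_1=B_1(d,s,\kappa,L)$. Take $B_0=L+(1+2^s)B_1$. Then $|\bar m_j-\bar m_{j-1}|\le b_j$ for all $j\ge0$. With $e_j=\hat m_j-\bar m_j$, it follows that
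$$|T_{b_j}(\hat m_j-\hat m_{j-1})-(\bar m_j-\bar m_{j-1})|\le\min(2b_j,|e_j|+|e_{j-1}|).$$
Summing over $j$,
$$|\tilde m_N-m|\le B_1h_J^s+4\sum_{j=0}^J\min(b_j,|e_j|).\tag{11}$$

Condition on the first sample and on the second design. The $\zeta_i$ are then independent and centered. For $x$ in a regular cube $Q$, Lemma A.3 bounds the conditional mean of $\min(b_j^2,e_j(x)^2)$ by that of
$$Cn_j^{-2}\sum_{i:X_i\in Q}\Lambda_{\tau_j}(\zeta_i).$$
A given cube is irregular with probability at most $Ce^{-cn_j}$. We integrate in $x$, take expectations and use $Nh_j^d=n_j$:
$$\mathbb E\int\min(b_j^2,e_j^2)\,dx\le Cb_j^2e^{-cn_j}+Cn_j^{-1}\mathbb E\Lambda_{\tau_j}(\zeta).$$
The left side is also at most $b_j^2$. Now (10) follows from (11), Minkowski's inequality and (9).

**Step 2: Bound for $\mathbb E\Lambda_\tau(u)$.** Define
$$\frac1\nu=\frac rd+\frac1q,\qquad t_0=N^{-r/d},\qquad t_1=N^{1/q},$$
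so that $(t_0/t_1)^\nu=1/N$. We first prove that
$$\mathbb E\,\mu(|u|>t)\le2\,\mathbb E\,\mu_N(|u|>t/2)+C(t_0/t)^\nu,\qquad t_0\le t\le t_1.\tag{12}$$
This is a scale-by-scale form of the classical comparison of empirical and true norms [11, Chapter 11].

Let $M=A(t/t_0)^{\nu/q}$. By Markov's inequality, $\mu(F>M)\le(t_0/t)^\nu$; for $q=\infty$ this probability is zero. Since $1-\nu/q=\nu r/d$,
$$\big(M/(At)\big)^{d/r}=N(t_0/t)^\nu\ge1.$$
In particular $\epsilon:=t/(4M)\le1$.

The function $u$ lies in the deterministic class $(\mathcal H^s(L)-m)+(\mathcal G-g^*)$. By (5), (H1) and $r\le s$, this class has an $\epsilon$-net $\mathcal V$ for $\|\cdot\|_F$ with
$$\log|\mathcal V|\le C\epsilon^{-d/r}\le CN(t_0/t)^\nu.$$
For $v\in\mathcal V$, let $E_v=\{|v|>3t/4,\ F\le M\}$. If $\|u-v\|_F\le\epsilon$, then
$$\{|u|>t,\ F\le M\}\subset E_v\subset\{|u|>t/2\}.$$
Lemma A.2, applied to the events $E_v$, proves (12).

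Next, $|u|\le CF$. On $\{F\le At_1\}$ we have $|u|\le Ct_1$, so $\Lambda_\tau(u)\le C\Lambda_\tau(|u|\wedge t_1)$. The complement is null if $q=\infty$. Otherwise, since $q\ge2$, on the complement we have
$$\Lambda_\tau(u)\le C\Lambda_\tau(t_1)\big(F/(At_1)\big)^q,$$
and the right side has mean at most $C\Lambda_\tau(t_1)/N$.

Finally, write
$$\mathbb E\Lambda_\tau(|u|\wedge t_1)\le\Lambda_\tau(t_0)+\int_{t_0}^{t_1}\Lambda_\tau'(t)\,\mathbb E\,\mu(|u|>t)\,dt$$
and insert (12). Since $\Lambda_\tau'(t)\le2t$, the empirical term contributes at most $8\,\mathbb E\|u\|_{L_2(\mu_N)}^2$. For the other term we use $\Lambda'_\tau(t)\le2\Lambda_\tau(t)/t$. With (6) and (7), we obtain
$$\mathbb E\Lambda_\tau(\zeta)\le C\sigma_{\mathcal G}^2+C\,\Gamma(\tau),\tag{13}$$
where
$$\Gamma(\tau):=\Lambda_\tau(t_0)+\int_{t_0}^{t_1}\Lambda_\tau(t)\Big(\frac{t_0}t\Big)^\nu\frac{dt}t+\frac{\Lambda_\tau(t_1)}N.$$

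**Step 3: Summation over the levels.** Insert (13) in (10). By (8), the term $\sigma_{\mathcal G}^2$ gives the first term of (2). Also $N^{-s/d}\le N^{-\theta}$. It remains to bound
$$S=\sum_{j=0}^J\min\big\{h_j^s,(\Gamma(\tau_j)/n_j)^{1/2}\big\}.$$
The values $r=r_1$ and $r=r_2$ correspond to $\nu=2$ and to $\nu=\nu^*:=(2s+d)/(s+d)$, which lies in $(1,2)$.

*Case a) $r\le r_1$, that is $\nu\ge2$.* From $\Lambda_\tau(t)\le t^2$ we get $\Gamma(\tau)\le Ct_0^2$ if $\nu>2$. Then (8) gives $S\le CN^{-\theta_1}$. If $\nu=2$, the bound on $\Gamma$ has an extra factor $\log N$, and so $S\le CN^{-\theta_1}\log N$.

*Case b) $r_1<r\le r_2$, that is $\nu^*\le\nu<2$.* Since $1<\nu<2$,
$$\int_0^\infty\Lambda_\tau(t)t^{-\nu-1}dt=C\tau^{2-\nu}.$$
The other two terms of $\Gamma$ are bounded by ii) with $\gamma=\nu$. Hence $\Gamma(\tau)\le C\tau^{2-\nu}t_0^\nu$. Put
$$2\lambda=\nu(s+d)-d=\nu(s-r+\beta d),\qquad h_*=N^{-\beta/(s-r+\beta d)}.$$
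Using $N^{1-\nu}t_0^\nu=N^{-\nu\beta}=h_*^{2\lambda}$, we find
$$\Gamma(\tau_j)/n_j\le Ch_j^{2s}(h_*/h_j)^{2\lambda}.$$
If $\nu>\nu^*$, then $\lambda>s$ and $S\le Ch_*^s=CN^{-\theta_2}$. If $\nu=\nu^*$, then $\lambda=s$, each term is at most $Ch_*^s$, and $S\le CN^{-\theta_2}\log N$.

*Case c) $r>r_2$, that is $\nu<\nu^*$.* For $\gamma\in[1,2]$ with $\gamma>\nu$, the last inequality of ii) gives $\Gamma(\tau)\le C\tau^{2-\gamma}t_1^\gamma/N$. With $h_\circ=N^{-\beta/(s+d)}$, this reads
$$\Gamma(\tau_j)/n_j\le Ch_\circ^{2s+d}\,(h_j/h_\circ)^{2s+d-\gamma(s+d)}.$$
For $h_j\ge h_\circ$ take $\gamma=2$, so that the last exponent is $-d$. For $h_j<h_\circ$ take a fixed $\gamma\in(\max(\nu,1),\nu^*)$, so that it is positive. Both sums are geometric, and $S\le Ch_\circ^{s+d/2}=CN^{-\theta_3}$. ∎

### 3.2 Proof of Theorem 2.3 (i)

By (7), (8) and (10), it suffices to show that
$$\mathbb E\|u\|^2\le C\sigma_{\mathcal G}^2+CN^{-2r/d}.\tag{14}$$
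Write $u=w(X)^\top(1,P)$, where the $K+1$ components of $w$ lie in $\mathcal H^r(CL)$. Then $\|u\|^2\le C\int|w|^2dx$.

Let $V=(1,P)\mathbf 1_{|P|\le M}$ with $M=\kappa\sqrt{2(K+1)}$. The conditional second moment matrix of $(1,P)$ is at least $I/\kappa$. The truncation removes a matrix of trace at most $(K+1)\kappa/M^2=1/(2\kappa)$. So $\mathbb E[VV^\top|X]\succeq I/(2\kappa)$, and Lemma A.1 applies to the first sample with this $V$.

Let $Q$ be a regular cube of level $j$. Let $w_Q$ be the Taylor polynomial of $w$ on $Q$, and $a_Q$ its vector of coefficients in the basis $\Phi_Q$. We have $|w-w_Q|\le Ch_j^r$ on $Q$, and regularity gives
$$|a_Q|^2\le\frac C{n_j}\sum_{i:X_i\in Q}\big(w_Q(X_i)^\top V_i\big)^2\le\frac C{n_j}\sum_{i:X_i\in Q}u(X_i,Z_i)^2+Ch_j^{2r}.$$
Therefore
$$\int_Q|w|^2dx\le\frac CN\sum_{i:X_i\in Q}u(X_i,Z_i)^2+C|Q|h_j^{2r}.\tag{15}$$

The unit cube is irregular with probability at most $Ce^{-cN}$, and on that event we use $|w|\le C$. Otherwise, start from the unit cube and split a cube of level $j<J$ whenever all its children are regular. This ends with a partition into regular cubes. A given cube of level $j<J$ belongs to the partition only if it has an irregular child, which has probability at most $Ce^{-cn_j}$. Summing (15) over the partition,
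$$\mathbb E\int|w|^2dx\le C\,\mathbb E\|u\|^2_{L_2(\mu_N)}+Ch_J^{2r}+C\sum_{j=0}^Jh_j^{2r}e^{-cn_j}.$$
Now (6) and (9) give (14). ∎

### 3.3 Proof of Theorems 2.2 and 2.3 (ii)

In every construction $X$ is uniform, and the law of $(X,P)$ is the same under all hypotheses. Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. Split $[0,1]^d$ into cubes of side $\ell$, with centers $x_k$. For $h\le\ell$ and $\omega\in\{0,1\}^{\ell^{-d}}$, put
$$m_\omega(x)=b\sum_k\omega_k\,\phi\Big(\frac{x-x_k}h\Big).$$
There is a constant $c_1\in(0,1]$ such that $m_\omega\in\mathcal H^s(L)$ whenever $0<b\le c_1h^s$, and likewise with $r$ in place of $s$.

Let $\mathbb P_\omega$ be a law of the sample with regression function $m_\omega$, or a mixture of such laws. Call $\omega$ and $\omega'$ neighbours if they differ in one coordinate. By Assouad's lemma [20, Chapter 2], if neighbours always satisfy $\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le1/2$, then the minimax risk is at least
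$$c\,b^2(h/\ell)^d.\tag{16}$$

In Steps 1 and 2, $P$ is uniform on $\{-1,1\}^K$ and independent of $X$, which is admissible in both theorems. We write $\eta_i$ for the first coordinate of $P$ in the $i$-th simulation, and we take $h=\ell$.

**Step 1: The terms of (1).** Let $H=m_\omega(X)+\sigma G$, with $G$ an independent standard Gaussian variable, and let $b=c_1h^s$.

If $\sigma>0$, take $1/h=\lceil(N/\sigma^2)^{1/(2s+d)}\rceil$. The Kullback divergence between neighbours is at most $Nh^db^2/(2\sigma^2)\le1/2$. Pinsker's inequality and (16) give $c(\sigma^2/N)^{2s/(2s+d)}$.

For the second term, remove the noise and take $1/h=\lceil(2N)^{1/d}\rceil$. Neighbours can be distinguished only if a design point falls in one given cube, which has probability at most $1/2$. This gives $cN^{-2s/d}$.

**Step 2: The exponent $\theta_1$.** We hide the bumps of $m$ behind a random coefficient $\alpha$ that oscillates at the spacing of the design. Mixtures of this kind are used in [12, 21]. Here the data carry no noise, so the prior must be rich enough to hide the bumps from close design points too.

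*The prior.* Fix $\epsilon>0$, with $2(r+\epsilon)<d$ if $r<d/2$, and let $\gamma=r+\epsilon+d/2$. Take a sufficiently smooth orthonormal basis of compactly supported wavelets on $\mathbb R^d$. Write its elements as $2^{l(\lambda)d/2}\Psi_\lambda$, where $l(\lambda)\ge0$ is the level and the scaling functions belong to level 0. Define
$$W=\sum_\lambda2^{-l(\lambda)(r+\epsilon)}\vartheta_\lambda\Psi_\lambda,$$
where the $\vartheta_\lambda$ are i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. This is the density familiar from the van Trees inequality [9].

The wavelets of one level have bounded overlap, so level $l$ has $r$-Hölder norm at most $C2^{-l\epsilon}$. Hence, for a small constant $a>0$ and any $\delta\le1$, the function $\alpha(x)=a\delta^rW(x/\delta)$ always lies in $\mathcal H^r(L)$. We set
$$H_i=m_\omega(X_i)+\alpha(X_i)\eta_i,$$
so that $\sigma_{\mathcal G}=0$, and we let $\mathbb P_\omega$ be the mixture over $W$.

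*Shifts of the prior.* Let $g$ belong to the Sobolev space $H^\gamma(\mathbb R^d)$. By the wavelet characterization of this space [15],
$$g=\sum_\lambda2^{-l(\lambda)(r+\epsilon)}c_\lambda\Psi_\lambda,\qquad\sum_\lambda c_\lambda^2\le C\|g\|_{H^\gamma}^2,$$
and the series converges uniformly. The square root of the density of $\vartheta_\lambda$ has a derivative of squared $L_2$ norm $\pi^2/4$. So the squared Hellinger distance between $\vartheta_\lambda$ and $\vartheta_\lambda+c_\lambda$ is at most $\pi^2c_\lambda^2/4$. This quantity is subadditive over countable products, and therefore
$$\mathrm{TV}\big(\mathrm{law}(W+g),\mathrm{law}(W)\big)\le C\|g\|_{H^\gamma}.\tag{17}$$

*Comparison of neighbours.* Let $\xi_i=X_i/\delta$. Suppose that we have functions $v_i$, depending only on the design, with $v_i(\xi_j)=\mathbf 1_{i=j}$. Suppose also that there is a design event $\Omega$ with
$$\mathbb P(\Omega)\ge3/4,\qquad\mathbb E\big[\|v_i\|_{H^\gamma}^2\mathbf 1_\Omega\,\big|\,X_i\big]\le C.\tag{18}$$
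For neighbours $\omega,\omega'$, put $\Delta=m_{\omega'}-m_\omega$ and
$$g=\frac1{a\delta^r}\sum_{i=1}^N\Delta(X_i)\,\eta_i\,v_i.$$
Replacing $W$ by $W+g$ turns the responses under $\omega$ into the responses under $\omega'$. The signs $\eta_i$ are independent of each other and of the design, so the cross terms vanish and
$$\mathbb E\big[\|g\|_{H^\gamma}^2\mathbf 1_\Omega\big]\le C\delta^{-2r}Nb^2h^d.$$
We apply (17) conditionally on the $X_i$ and the controls:
$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\tfrac14+C\big(\delta^{-2r}Nb^2h^d\big)^{1/2}.$$
Take $1/h=\lceil(N\delta^{-2r})^{1/(2s+d)}\rceil$ and $b=c_2h^s$ with $c_2$ small. The right side is then at most $1/2$, and (16) gives the lower bound
$$c\,(\delta^{2r}/N)^{2s/(2s+d)}.\tag{19}$$
For $\delta=N^{-1/d}$, this is $cN^{-2\theta_1}$.

*Verification of (18).* Let $\chi$ be smooth and supported in the open Euclidean unit ball, with $\chi(0)=1$. Write $\rho_j=|\xi_j-\xi_i|$ for the Euclidean distance. The $\xi_j$ are independent, with density at most $\delta^d$.

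- If $r<d/2$, take $\delta=N^{-1/d}$, the sure event for $\Omega$, and
$$v_i(y)=\chi\big((y-\xi_i)/\rho\big),\qquad\rho=\min\big(1,\min_{j\ne i}\rho_j\big).$$
Then $\|v_i\|_{H^\gamma}^2\le C\rho^{d-2\gamma}=C\rho^{-2(r+\epsilon)}$. Moreover $\mathbb P(\rho<t\,|X_i)\le Ct^d$ for $t\le1$. Since $2(r+\epsilon)<d$, (18) holds.

- If $d\ge3$, take the same $\delta$ and $\Omega$, and
$$v_i(y)=\chi(y-\xi_i)\prod_{j\ne i,\ \rho_j<1}\frac{\langle y-\xi_j,\xi_i-\xi_j\rangle}{\rho_j^2}.$$
On the unit ball around $\xi_i$, the $j$-th factor has $C^{\lceil\gamma\rceil}$ norm at most $C/\rho_j$. This space is a Banach algebra, so $\|v_i\|_{H^\gamma}\le C\prod_{j\ne i,\,\rho_j<1}(C/\rho_j)$. By independence,
$$\mathbb E\big[\|v_i\|^2_{H^\gamma}|X_i\big]\le C\Big(1+C\delta^d\int_{|y|<1}\frac{dy}{|y|^2}\Big)^N\le C.\tag{20}$$

- If $d=2$, keep these last $v_i$ and take $\delta=(N\log N)^{-1/2}$. Let $\Omega$ be the event that the $X_i$ are pairwise at distance at least $1/(4N)$. Then $\mathbb P(\Omega^c)\le\pi/32$. On $\Omega$, the integral in (20) is restricted to $|y|\ge1/(4N)$, so it is at most $C\log N$. Thus (18) holds, and (19) equals $cN^{-2\theta_1}(\log N)^{-rs/(s+1)}$.

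Since $\theta_1=s/d$ when $r=s$, Steps 1 and 2 prove Theorem 2.3 (ii).

**Step 3: The exponents $\theta_2$ and $\theta_3$.** We use one control and set the others to zero. Choose $h\le\ell/2$ with
$$h^{s+d}\le N^{-\beta}\ell^{\,r+d/q},\tag{21}$$
and put
$$b=\tfrac12c_1h^s,\qquad a=c_1\ell^r,\qquad R=(N\ell^d)^{1/q},\qquad p(x)=\frac ba\sum_k\phi\Big(\frac{x-x_k}h\Big).$$
Since $r\le s$, we have $0\le p\le1/2$. Given $X=x$, let
$$P=\begin{cases}p(x)&\text{with probability }R/(R+p(x)),\\-R&\text{with probability }p(x)/(R+p(x)).\end{cases}$$
Then $\mathbb E[P|X]=0$. By (21), for each $k$,
$$\mathbb P(X\text{ lies in the }k\text{-th cube},\ P=-R)\le\frac{h^db}{aR}\le\frac1{2N}.\tag{22}$$
For $q<\infty$, it follows that $\mathbb E|P|^q\le2^{-q}+R^q\ell^{-d}/(2N)\le1$. For $q=\infty$, we have $R=1$ and $|P|\le1$. Now define
$$\alpha_\omega(x)=-a\sum_k\omega_k\,\phi\Big(\frac{x-x_k}\ell\Big),\qquad H=m_\omega(X)+\alpha_\omega(X)P.$$
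These laws belong to $\mathcal M_q(0)$.

Since $h\le\ell/2$, each wide bump equals 1 on the support of the corresponding narrow bump. Hence $H=0$ whenever $P=p(X)$, whatever $\omega$. Two neighbours therefore produce the same sample unless the event in (22) occurs for the index where they differ. Their total variation distance is at most $1/2$, and (16) applies. We make two choices, both satisfying (21).

- *Many bumps.* With $1/\ell=\lceil N^{\beta/(s-r+\beta d)}\rceil$ and $h=\ell/2$, we obtain $cN^{-2\theta_2}$.
- *One bump.* With $\ell=1$ and $h=\frac12N^{-\beta/(s+d)}$, we obtain $ch^{2s+d}\ge cN^{-2\theta_3}$. Here $\alpha_\omega$ may be replaced by the constant $-a\omega$. Together with Step 1, this proves the lower bound claimed for constant coefficients.

If $r\ge r_1$, then $\theta=\min(\theta_2,\theta_3)$ and Step 3 gives $cN^{-2\theta}$. If $r<r_1$, then $r<d/2$ and Step 2 gives $cN^{-2\theta}$. Combining with Step 1 proves Theorem 2.2. ∎

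## 4 Examples

This section evaluates the theorems; it reports no simulations.

### 4.1 Local coefficients

Take $d=s=4$ and $\sigma_{\mathcal G}=0$. The table gives the exponent of the minimax root mean square error. The standard exponent is $1/3$.

| Assumption on $P$ | $r=1/2$ | $r=3/2$ | $r=5/2$ | $r=4$ |
|---|---|---|---|---|
| second moment | 4/11 | 3/8 | 3/8 | 3/8 |
| fourth moment | 5/12 | 6/11 | 9/16 | 9/16 |
| bounded | 5/12 | 7/12 | 8/11 | 3/4 |
| non-degenerate, (H2) | 5/12 | 7/12 | 3/4 | 1 |

Without non-degeneracy, smoothness of the coefficients beyond $r_2$ brings no gain.

The same model describes randomized trials. Let $P=\pm1$ be a fair treatment assignment independent of $X$, and let the outcome be $O=f_0(X)+\frac12Pm(X)+e$, with $\mathbb E[e|X,P]=0$. Then
$$H=2PO=m(X)+2f_0(X)P+2Pe.$$
So Theorem 2.3 bounds the risk for an $s$-smooth effect $m$ over an $r$-smooth baseline $f_0$. The laws used for its lower bounds are of this form.

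### 4.2 Diffusions

The case $\sigma_{\mathcal G}=0$ arises naturally for diffusions. Let $Y$ be a diffusion on the torus $\mathbb T^d$ with Lipschitz coefficients and generator $\mathcal L$. Let $X=Y_0$ be uniform and $H=\varphi(Y_1)$. With an independent uniform time $U\in[0,1]$, the controls of [2, Example g)] are
$$g_p=p(1,Y_1)-p(0,Y_0)-(\partial_t+\mathcal L)p(U,Y_U).$$
Let $p$ range over a ball of Hölder order $s>2$ on $[0,1]\times\mathbb T^d$. Applying (5) to the derivatives of $p$ of order at most 2 gives (H1), with $q=\infty$ and $r=d(s-2)/(d+1)$.

Suppose that the solution of $(\partial_t+\mathcal L)p=0$, $p(1,\cdot)=\varphi$, lies in this ball. For that $p$ we have $H-g_p=m(X)$, so $\sigma_{\mathcal G}=0$. When $d=s=4$, Theorem 2.1 gives a root mean square error $O(N^{-3/5})$, against the standard $N^{-1/3}$. Each simulation uses the path at only three times. We do not claim that this exponent is optimal for this particular family.

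## 5 Conclusion and perspectives

Under (H0), known regression functions can improve the exponent of empirical regression, and for local coefficients the optimal exponent is $\min(\theta_1,\theta_2,\theta_3)$. With a separate pilot sample, the family of controls need not be small or bounded. The gain is limited by its entropy and by values of the controls that are too rare to be observed.

Several questions remain. We do not know whether logarithms are needed at $r\in\{r_1,r_2\}$. For non-degenerate controls with $d=1$ and $r>1/2$, matching very close design points as in [8] may beat $\theta_1$. Unlike the bounds of [2], ours require a regular design. We have not studied adaptation to $s$ and $r$, or the computational cost of STEP 1.

## A Appendix

**Lemma A.1.** *Assume (H0). Let $V$ be a bounded random vector with $\mathbb E[VV^\top|X]\succeq\lambda I$ for some $\lambda>0$, and let $(X_i,V_i)_{i\le N}$ be i.i.d. copies of $(X,V)$. For a dyadic cube $Q$ of level $j$, put $\Xi_i=(\Phi_Q(X_i)\otimes V_i)\mathbf 1_{X_i\in Q}$. Call $Q$ regular if it contains at most $2\kappa n_j$ design points and $\sum_i\Xi_i\Xi_i^\top\succeq c_0n_jI$. For a suitable $c_0>0$,*
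$$\mathbb P(Q\text{ is not regular})\le Ce^{-cn_j}.$$
*The constants depend only on $d,s,\kappa,\lambda$, the dimension of $V$ and its bound.*

*Proof.* The monomials are linearly independent on $[0,1]^d$, and the density of $X$ is at least $1/\kappa$. Hence $N\mathbb E[\Xi_1\Xi_1^\top]\succeq2c_0n_jI$ for some $c_0>0$. The $\Xi_i$ are bounded, say $\|\Xi_i\|_2^2\le D$. By the matrix Chernoff inequality [19], the matrix condition fails with probability at most $\dim(\Xi_1)\,e^{-c_0n_j/(4D)}$. The number of points in $Q$ is binomial with mean at most $\kappa n_j$, so it exceeds $2\kappa n_j$ with probability at most $e^{-\kappa n_j/3}$. ∎

**Lemma A.2.** *For a finite family $\mathcal E$ of events,*
$$\mathbb E\max_{E\in\mathcal E}\big(\mu(E)-2\mu_N(E)\big)\le\frac{2\log|\mathcal E|}N.$$

*Proof.* With $p=\mu(E)$,
$$\mathbb E\,e^{N(p-2\mu_N(E))/2}=\big[e^{p/2}(1-p+p/e)\big]^N\le1.$$
Bound the maximum of these exponentials by their sum, and apply Jensen's inequality. ∎

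**Lemma A.3.** *Let $\zeta_i$ be finitely many independent centered variables, and let $|w_i|\le w$. For $b,\tau>0$,*
$$\mathbb E\min\Big\{b^2,\Big(\sum_iw_i\zeta_i\Big)^2\Big\}\le\Big(2w^2+\frac{4bw}\tau\Big)\sum_i\mathbb E\Lambda_\tau(\zeta_i).$$

*Proof.* Write the sum as $S'+S''$, where $S'$ uses the centered versions of $\zeta_i\mathbf 1_{|\zeta_i|\le\tau}$ and $S''$ those of $\zeta_i\mathbf 1_{|\zeta_i|>\tau}$. Then
$$\min\{b^2,(S'+S'')^2\}\le2S'^2+2b|S''|.$$
The claim follows from
$$\mathbb ES'^2\le w^2\sum_i\mathbb E\big[\zeta_i^2\mathbf 1_{|\zeta_i|\le\tau}\big],\qquad\mathbb E|S''|\le2w\sum_i\mathbb E\big[|\zeta_i|\mathbf 1_{|\zeta_i|>\tau}\big].$$
∎

## Bibliography

[1] N. S. Bakhvalov, On the approximate calculation of multiple integrals (1959), English translation in *J. Complexity* **31** (2015), 502–516.

[2] T. Ben Zineb and E. Gobet, Preliminary control variates to improve empirical regression methods, *Monte Carlo Methods Appl.* **19** (2013), 331–354.

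[3] C. Bender and N. Schweizer, 'Regression anytime' with brute-force SVD truncation, *Ann. Appl. Probab.* **31** (2021); arXiv:1908.08264.

[4] J. Blanchet, H. Chen, Y. Lu and L. Ying, When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality, arXiv:2305.16527 (2023).

[5] R. DeVore, R. D. Nowak, R. Parhi, G. Petrova and J. W. Siegel, Optimal recovery meets minimax estimation, arXiv:2502.17671 (2025).

[6] I. Daubechies, *Ten Lectures on Wavelets*, SIAM, 1992.

[7] S. Efromovich, Nonparametric regression with the scale depending on auxiliary variable, *Ann. Statist.* **41** (2013); arXiv:1308.2809.

[8] Z. Gao and Y. Han, Minimax optimal nonparametric estimation of heterogeneous treatment effects, *Advances in Neural Information Processing Systems* **33** (2020).

[9] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* **1** (1995), 59–79.

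[10] P. Glasserman and B. Yu, Simulation for American options: regression now or regression later?, in *Monte Carlo and Quasi-Monte Carlo Methods 2002*, Springer, 2004, 213–226.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[12] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman, Minimax rates for heterogeneous causal effect estimation, *Ann. Statist.* **52** (2024), 793–816.

[13] A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in functional spaces, *Amer. Math. Soc. Transl. Ser. 2* **17** (1961), 277–364.

[14] R. Leluc, F. Portier and J. Segers, Control variate selection for Monte Carlo integration, *Stat. Comput.* **31** (2021); arXiv:1906.10920.

[15] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992. For the construction of compactly supported bases, see also [6].

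[16] C. J. Oates, M. Girolami and N. Chopin, Control functionals for Monte Carlo integration, *J. R. Stat. Soc. Ser. B* **79** (2017), 695–718.

[17] F. Portier and J. Segers, Monte Carlo integration with a growing number of control variates, *J. Appl. Probab.* **56** (2019), 1168–1186.

[18] C. J. Stone, Optimal global rates of convergence for nonparametric regression, *Ann. Statist.* **10** (1982), 1040–1053.

[19] J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* **12** (2012), 389–434.

[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] L. Wang, L. D. Brown, T. T. Cai and M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.* **36** (2008), 646–664.
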